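\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\def\E{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cR{\mathcal{R}}
\def\one{\mathbf{1}}
\def\blam{\bar\lambda}
\def\eps{\epsilon}
\let\what\widehat
\allowdisplaybreaks

\begin{document}
\title{The Minimax Selection Boundary for High-Dimensional Instrumental Variables Regression With an Unknown Sparse First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genetical genomics studies look for the few gene expressions that affect a trait, using as instruments genetic variants whose roles are unknown. We determine how large the effects must be for exact selection in the sparse instrumental variables model of Lin, Feng, and Li (2015). The model has $n$ observations, $p$ covariates of which $s$ are active, $q$ instruments of which $r$ act on each covariate, and normal errors with arbitrary correlations. Under restricted eigenvalue conditions, with $n\gtrsim(r+s)\log q$ and $p,q$ large, the minimax boundary for the smallest effect, in units of the noise level, is of order $\sqrt{(\log p)/n}$ when $n\gg rs\log q$ and of order $\min\{1,r\sqrt s(\log q)/n\}$ when $n\ll rs\log q$. It therefore jumps at $n\asymp rs\log q$. The boundary is attained by solving logarithmically many convex programs, for fixed designs and without an irrepresentability condition. The guarantee of Lin, Feng, and Li required $n\gg r^2s^2\log(pq)$ and effects of order $\sqrt{r\log(pq)/n}$.\medskip

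\noindent\emph{Running title:} The Selection Boundary for Instrumental Variables Regression
\end{abstract}

\section{Introduction}
An association between a gene expression and a complex trait may be produced by an unmeasured factor that acts on both. Genotypes can serve as instrumental variables (IVs) to remove such confounding. On a genome-wide scale, however, one knows neither which expressions matter for the trait nor which variants regulate each expression. The instruments must be learned from the same data that are used to select the genes, and it is natural to ask how much this costs.

Lin, Feng, and Li (2015) formalized the problem by a linear IV model with $p$ covariates, $s$ of them active, and $q$ instruments, at most $r$ of which act on any one covariate. They regularized both stages of two-stage least squares and proved a weak oracle property (their Theorems 3 and 4). With a Lasso first stage and bounded design constants, it gives sign consistency if an irrepresentability condition holds, the coefficient vectors have bounded $L_1$ norms, and the sample size $n$ and the minimum signal $b_0$ satisfy
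\begin{equation}\label{eq:old}
n\gg r^2s^2\log(pq),\qquad b_0\gtrsim\sqrt{r\log(pq)/n}.
\end{equation}

Several other analyses are available. Zhu (2018) and Gold, Lederer, and Tao (2020) studied the two-stage Lasso for sub-Gaussian data, and the preprint version of the former treats selection under an incoherence condition. The first-stage error enters their bounds as it does in \eqref{eq:old}. Gautier and Tsybakov (2011) dispensed with the first stage and expressed their selection results through sensitivity characteristics of the sample cross-covariance of instruments and covariates. Belloni, Hansen, and Newey (2022) bounded these characteristics when $n$ exceeds roughly $s^2\log(pq)$ and each small group of covariates is strongly identified by a comparable number of instruments. Fan and Liao (2014) obtained an oracle property for a local minimizer of a focused moment criterion, in which instruments are assigned to each covariate in advance. These works give sufficient conditions. They do not determine how the smallest selectable signal depends on $r$ and $s$.

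In this article we find that dependence. Let $\sigma$ be the noise level of the response equation. For $n\gtrsim(r+s)\log q$ and large $p$ and $q$, exact sign recovery is possible, up to constant factors, if and only if $b_0/\sigma$ exceeds
\begin{equation}\label{eq:phases}
\begin{cases}
\sqrt{(\log p)/n},&n\gg rs\log q,\\
r\sqrt s\,(\log q)/n,&r\sqrt s\log q\le n\ll rs\log q,\\
1,&n\le r\sqrt s\log q.
\end{cases}
\end{equation}
In the first regime, neither confounding nor ignorance of the instruments has any cost in rate. As $n$ falls through $rs\log q$, the boundary jumps to $\sqrt{r(\log q)/n}$ and then grows like $1/n$. In the third regime, a method that ignores the instruments is optimal. Theorem \ref{thm:main} gives the precise statement and also covers $L_1$ constraints on the coefficients. All three rates are attained by convex programming.

We keep the arbitrary error covariance of the original model, so that one confounder may act on many covariates at once. This feature drives the lower bound, and it is the main obstacle to the upper bound when $s$ exceeds $\sqrt n$. Section 2 sets up the model and Section 3 describes the estimators. Section 4 states the results, Section 5 discusses their limits, and the Appendix contains all proofs.

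\section{Sparse Instrumental Variables Models}
We observe an $n$-vector $y$, an $n\times p$ covariate matrix $X$, and a fixed $n\times q$ instrument matrix $Z$ whose columns have $L_2$ norm $\sqrt n$, where $n\ge2$. They are related by
\begin{equation}\label{eq:model}
y=X\beta_0+\eta,\qquad X=Z\Gamma_0+E.
\end{equation}
The rows of $(E,\eta)$ are independent $N(0,\Sigma)$ vectors. The matrix $\Sigma$ is unknown, and only its diagonal is restricted:
\begin{equation}\label{eq:var}
\max_{j\le p}\Sigma_{jj}\le\sigma_x^2,\qquad\Sigma_{p+1,p+1}\le\sigma^2.
\end{equation}
Each column $\gamma_{0j}$ of $\Gamma_0$ has at most $r\ge1$ nonzero entries, and the support $S$ of $\beta_0$ has at most $s\ge1$ elements. We write $b_0=\min_{j\in S}|\beta_{0j}|$. We also suppose that $\max_j\|\gamma_{0j}\|_1\le L$ and $\|\beta_0\|_1\le M$, where $L=\infty$ and $M=\infty$ are allowed. Throughout,
\[
\lambda=\sqrt{\log(np)/n},\qquad\blam=\sqrt{\log(npq)/n}.
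\]
For an index set $J$, $v_J$ is a subvector of $v$ and $A_J$ is the corresponding set of columns of $A$.

\section{Regularization Methods and Implementation}
The factor $\sqrt r$ in \eqref{eq:old} arises because the second stage uses the residual $y-\what X\beta$, which contains the error of the first-stage prediction $\what X$ even at $\beta=\beta_0$. We keep $X$ in the residual and use $\what X$ only as an instrument, learned from independent data as in Angrist and Krueger (1995).

\subsection{Splitting a Fixed Design}
Half of the rows of a fixed design need not inherit its restricted eigenvalues, so we rotate before splitting. Draw a uniformly distributed $n\times n$ orthogonal matrix $O$, independently of the data. Let $O_1$ consist of its first $\lfloor n/2\rfloor$ rows and $O_2$ of the others, and put
\[
(y^{(i)},X^{(i)},Z^{(i)},E^{(i)},\eta^{(i)})=n^{-1/2}O_i\,(y,X,Z,E,\eta),\qquad i=1,2.
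\]
Given $O$, the two parts are independent, and each follows \eqref{eq:model} with error covariance $\Sigma/n$. Splitting normal data after an orthogonal transformation is a known device; see Dharamshi et al.\ (2024).

\subsection{Two-Stage Regularization With Reweighting}
\emph{Stage 1.} For each column $x_j^{(1)}$ of $X^{(1)}$, compute
\begin{equation}\label{eq:opt1}
\what\gamma_j\in\argmin_{\gamma}\Bigl\{\tfrac12\|x_j^{(1)}-Z^{(1)}\gamma\|_2^2+6\sigma_x\blam\|\gamma\|_1\Bigr\}.
\end{equation}
Set $\what\Gamma=(\what\gamma_1,\dots,\what\gamma_p)$ and $\what X=Z^{(2)}\what\Gamma$.

\emph{Stage 2.} Let $R(\beta)=y^{(2)}-X^{(2)}\beta$. For a tuning parameter $\mu>0$ and an absolute constant $C_0$, define
\[
\cB=\bigl\{\beta:\ \|R(\beta)\|_2\le6\sigma,\ \ \|(Z^{(2)})^TR(\beta)\|_\infty\le C_0\sigma\blam,\ \ \|\what X^TR(\beta)\|_\infty\le\mu\bigr\}.
\]
For a working model $T\subset\{1,\dots,p\}$, consider
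\begin{equation}\label{eq:opt2}
\min_{\beta\in\cB}\Bigl\{\|\beta_{T^c}\|_1+\frac{1}{\kappa_2^2\mu}\|\what X_T^TR(\beta)\|_2^2\Bigr\},
\end{equation}
where $\kappa_2$ is the constant in Condition (C2) below. The moment constraints are of the kind used by Gautier and Tsybakov (2011). Fitting only the moments of the working model goes back to Fan and Liao (2014).

\subsection{Implementation}
Fix a threshold $\tau>0$ and start from $T=\emptyset$. Repeat the following step $\lfloor\log_2n\rfloor+2$ times: take any solution $\beta$ of \eqref{eq:opt2}, and replace $T$ by $\{j:|\beta_j|>\tau\}$. The estimator $\what\beta$ is the last solution with its entries outside the last $T$ set to zero. If $\cB$ is empty, put $\what\beta=0$. The rule for updating $T$ is that of the multistage convex relaxation of Zhang (2013).

Problem \eqref{eq:opt2} is a second-order cone program. Its minimum is attained when $\cB\ne\emptyset$, since it depends on $\beta$ only through $(\beta_{T^c},R(\beta))$ and has compact sublevel sets in these variables.

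For the third regime in \eqref{eq:phases} we use the $L_1$ estimator analyzed by Cand\`es, Romberg, and Tao (2006), which does not involve $Z$:
\begin{equation}\label{eq:opt3}
\what\beta^*\in\argmin\{\|\beta\|_1:\|y-X\beta\|_2\le2\sigma\sqrt n\}.
\end{equation}

\section{Theoretical Properties}
Section 4.1 gives nonasymptotic guarantees for all $p$ and $q$. Section 4.2 shows that they determine the minimax boundary. Probabilities include the randomness of $O$. In Section 4.1 and its proofs, $c$ and $C$ denote positive absolute constants whose values may change.

\subsection{Model Selection Consistency}
The restricted eigenvalue of Bickel, Ritov, and Tsybakov (2009) is
\[
\kappa(A,k)=\min_{|J|\le k}\ \min_{v\ne0,\ \|v_{J^c}\|_1\le3\|v_J\|_1}\frac{\|Av\|_2}{\sqrt n\|v_J\|_2}.
\]
We use the design conditions under which Lin, Feng, and Li (2015) proved their estimation bounds:\medskip

(C1) $\kappa(Z,r)\ge\kappa_1>0$.

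(C2) $\kappa(Z\Gamma_0,s)\ge\kappa_2>0$ and $\max_j\|Z\gamma_{0j}\|_2\le K\sqrt n$.\medskip

\noindent Necessarily $K\ge\kappa_2$, and in their setting one may take $K=L$. For a sufficiently small absolute constant $\theta>0$, our basic sample size requirements are
\begin{gather}
\sqrt r\,\blam\le\theta\kappa_1,\label{eq:n1}\\
(K+\sigma_x)\sqrt s\,\blam\le\theta\kappa_2.\label{eq:n2}
\end{gather}
The second stage accepts any first-stage estimator with the following property:\medskip

(C3) $\what\Gamma$ is a function of $(O,Z,X^{(1)},y^{(1)})$, and with probability at least $1-\pi_0$,
\[
\max_j\|\what\gamma_j-\gamma_{0j}\|_1\le e_1,\qquad\max_jn^{-1}\|Z(\what\gamma_j-\gamma_{0j})\|_2^2\le e_2.
\]
The first result says that the usual Lasso bounds survive the rotation and the split.

\begin{thm}[Loss of $\what\Gamma$]\label{thm:first}
Under (C1) and \eqref{eq:n1}, the estimator \eqref{eq:opt1} satisfies (C3) with $\pi_0=2(npq)^{-2}$,
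\[
e_1=C\min(L,\ r\sigma_x\blam/\kappa_1^2),\qquad e_2=C\sigma_x\blam e_1.
\]
\end{thm}

The next theorem covers the first two regimes with the same algorithm.

\begin{thm}[Model selection consistency of $\what\beta$]\label{thm:sel}
There are absolute constants $C_0,C_1,C_2$ for which the following holds. Assume (C2), (C3), and \eqref{eq:n2}, and let
\[
\mu\ge C_1K\sigma\lambda,\qquad\tau=C_2\mu/\kappa_2^2,\qquad b_0\ge2\tau.
\]
Suppose that either
\[
\text{(i)}\ \ se_2\le\theta^2\kappa_2^2\qquad\text{or}\qquad\text{(ii)}\ \ \mu\ge2C_0\sqrt s\,e_1\sigma\blam.
\]
Then, with probability at least $1-\pi_0-3(np)^{-2}$:
\begin{enumerate}
\item[(a)] (Sign consistency) $\sgn(\what\beta)=\sgn(\beta_0)$.
\item[(b)] ($L_\infty$ loss) $\|\what\beta-\beta_0\|_\infty\le\tau/2$.
\item[(c)] (Strong oracle property) In case (i), $\what\beta$ equals the oracle IV estimator $\beta^o$, the unique solution of $\beta_{S^c}=0$ and $\what X_S^TR(\beta)=0$. Moreover, $\|\what\beta-\beta_0\|_\infty\le C\sigma\lambda/\kappa_2$.
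\end{enumerate}
\end{thm}

To compare with \eqref{eq:old}, let $\kappa_1,\kappa_2,K,\sigma_x$ be fixed and $p\ge n$. Case (i) reduces the sample size from $r^2s^2\log(pq)$ to $rs\log(pq)$. It reduces both the minimum signal and the $L_\infty$ loss to $\sigma\sqrt{(\log p)/n}$, which is free of $r$, $q$, $L$, and $M$. Case (ii) applies down to $n\asymp(r+s)\log(pq)$. If $L$, $M$, and $\sigma$ are bounded, as in Lin, Feng, and Li (2015), we may replace $s$ by $|S|\le M/b_0$. Case (i) then holds as soon as $b_0\gtrsim\sqrt{\log(pq)/n}$, so that $n\gtrsim(r+s)\log(pq)$ suffices.

Condition (C2) permits violations of irrepresentability, but the two conditions are not nested. If only the existence of a good solution is wanted, as in Theorem 4 of Lin, Feng, and Li, neither is needed. In case (i), the proof shows that $\beta^o$ is a sign consistent fixed point of the iteration, with the loss in (c), when the first part of (C2) is weakened to $\|Z\Gamma_0v\|_2\ge\kappa_2\sqrt n\|v\|_2$ for $v$ supported on $S$.

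Effects as large as the noise level can be selected without instruments.

\begin{prop}[Selection without instruments]\label{prop:naive}
Under (C2) and \eqref{eq:n2}, with probability at least $1-2(np)^{-2}$, the estimator \eqref{eq:opt3} satisfies $\|\what\beta^*-\beta_0\|_\infty\le6\sigma/\kappa_2$. Hence thresholding it at $6\sigma/\kappa_2$ recovers $\sgn(\beta_0)$ if $b_0>12\sigma/\kappa_2$.
\end{prop}

\subsection{The Minimax Selection Boundary}
Let $\Theta(Z,b)$ be the set of parameters $(\beta_0,\Gamma_0,\Sigma)$ that satisfy the restrictions of Section 2, Condition (C2), and $b_0\ge b$. Define
\[
\cR(b)=\sup_{Z}\ \inf_{\widetilde\beta}\ \sup_{\Theta(Z,b)}P\{\sgn(\widetilde\beta)\ne\sgn(\beta_0)\},
\]
where $Z$ ranges over standardized designs satisfying (C1), and $\widetilde\beta$ over all estimators, possibly randomized. The $L_1$ constraints act through two effective sparsity levels. Put
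\[
\bar r=\min\bigl(r,L\sqrt{n/\log q}\bigr),\qquad\bar s=\min(s,M/b),\qquad\rho=\min\Bigl(1,\frac{\bar r\sqrt{\bar s}\log q}{n}\Bigr).
\]

\begin{thm}[Minimax selection boundary]\label{thm:main}
Fix $\sigma_x,\kappa_2>0$, $0<\kappa_1\le1/10$, and $K\ge300\kappa_2$. There exist $c_*,C_*>0$, depending only on these four numbers, with the following property. Let $\sigma>0$, $300\kappa_2\le L\le\infty$, $0<b\le M\le\infty$, and
\[
p\ge n,\qquad q\ge\max(4p,n^3),\qquad(r+s)\log q\le c_*n.
\]
Define
\[
b^*=\begin{cases}\sigma\sqrt{(\log p)/n},&\text{if }\bar r\bar s\log q\le c_*n,\\ \sigma\rho,&\text{if }\bar r\bar s\log q\ge C_*n.\end{cases}
\]
In either case:
\begin{enumerate}
\item[(a)] (Attainability) If $b\ge C_*b^*$, then $\cR(b)\le5(np)^{-2}$, and an estimator of Section 3 attains this bound.
\item[(b)] (Impossibility) If $b\le c_*b^*$, then $\cR(b)\ge1/4$.
\end{enumerate}
\end{thm}

Taking $L=M=\infty$ gives \eqref{eq:phases}. When $n$ is a small multiple of $rs\log q$, we have $\rho\asymp\sqrt{r(\log q)/n}$. The signal strength in \eqref{eq:old} is thus the correct one just below the jump, although it is unnecessary at the sample sizes required in \eqref{eq:old}.

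The proof explains the jump. Many covariates may share the same $r$ instruments, with coefficients slightly too small to detect. When $rs\log q\gg n$, these small effects add up to a strong instrument for a linear combination of the covariates, and so (C2) can hold because of them alone. If the covariates also share a confounder, pooling them does not help to find these instruments. The parameter is then well identified in the population by instruments that the data cannot reveal.

\section{Discussion}
The price of an unknown sparse first stage for variable selection is governed by the product $rs\log q$. Above this sample size there is no price in rate, and below it the required signal is larger by a factor of at least $\sqrt r$ in order.

Theorem \ref{thm:main} locates the jump and the boundary only up to constants, and we do not claim that the dependence on $\kappa_1,\kappa_2,K,\sigma_x$ is optimal. The lower bound needs polynomially many instruments and uses strongly correlated first-stage errors, so the boundary may be lower when $q$ is small or the eigenvalues of $\Sigma$ are restricted. The upper bounds rely on normality and on tuning parameters that involve bounds for the noise levels and design constants. Data-driven tuning and numerical performance are left for future work.

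\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{equation}{0}
\numberwithin{equation}{section}
\numberwithin{lem}{section}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_{(k)}$ for the sum of the $k$ largest absolute entries of $v$. Let $\cC_k=\{v:\|v\|_1\le4\|v\|_{(k)}\}$. By taking the $k$ largest entries in the definition of $\kappa$, we see that
\[
\|Av\|\ge\sqrt n\,\kappa(A,k)\|v_J\|\qquad\text{for all }v\in\cC_k\text{ and }|J|\le k.
\]
If $G$ is an $m\times k$ standard normal matrix and $x>0$, each of the inequalities
\begin{equation}\label{eq:gauss}
\|G\|\le\sqrt m+\sqrt k+x,\qquad\min_{\|u\|=1}\|Gu\|\ge\sqrt m-\sqrt k-x
\end{equation}
fails with probability at most $e^{-x^2/2}$ (Davidson and Szarek 2001, Theorem II.13). The $j$th coordinate vector is denoted by $\mathsf e_j$.

\subsection{Proof of Theorem \ref{thm:first}}
Lemma \ref{lem:maurey} is Maurey's sampling argument. Lemma \ref{lem:rot} uses it, in the manner of the transfer principle of Oliveira (2016), to pass design conditions to both parts of the rotated sample.

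\begin{lem}\label{lem:maurey}
Given weights $\omega_j\ge0$, a vector $v$, and an integer $k\ge1$, there is a random vector $v'$ with at most $k$ nonzero entries such that, for every matrix $A$ whose $j$th column has norm at most $\omega_j$ for all $j$,
\[
\E Av'=Av,\qquad\E\|Av'\|^2\le\|Av\|^2+\frac1k\Bigl(\sum_j\omega_j|v_j|\Bigr)^2.
\]
\end{lem}

\begin{proof}
Let $w=\sum_j\omega_j|v_j|$. If $w=0$, take $v'=0$. Otherwise average $k$ independent copies of the vector that equals $w\sgn(v_j)\mathsf e_j/\omega_j$ with probability $\omega_j|v_j|/w$. The image of each copy under $A$ has mean $Av$ and norm at most $w$.
\end{proof}

\begin{lem}\label{lem:rot}
Let $A$ be a fixed $n\times d$ matrix with columns of norm at most one, and let $\log(nd)\le\ell\le cn$. With probability at least $1-e^{-2\ell}$,
\[
\|Av\|\le3\|O_iAv\|+C\sqrt{\ell/n}\,\|v\|_1\qquad\text{for all $v$ and }i=1,2.
\]
\end{lem}

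\begin{proof}
Let $k=\lfloor n/(1600\ell)\rfloor\ge1$. The image under $O$ of a fixed subspace of dimension at most $k$ is distributed as the range of a standard normal matrix. Apply \eqref{eq:gauss} with $x=\sqrt n/20$ to this matrix and to its two row blocks, each of which has at least $n/3$ rows. Since $(3^{-1/2}-0.1)/1.1>1/3$, we have $\|u\|\le3\|O_iu\|$ on the subspace for $i=1,2$, except with probability $3e^{-n/800}$. There are at most $d^k\le e^{n/1600}$ spans of at most $k$ columns of $A$, so this holds on all of them except with probability $3e^{-n/1600}\le e^{-2\ell}$. On that event, Lemma \ref{lem:maurey} with unit weights gives
\[
\|Av\|^2\le\E\|Av'\|^2\le9\,\E\|O_iAv'\|^2\le9(\|O_iAv\|^2+\|v\|_1^2/k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
Put $\lambda_1=6\sigma_x\blam$. Except with probability $2pq(npq)^{-9/2}\le(npq)^{-2}$, all entries of $(Z^{(1)})^TE^{(1)}$ are at most $\lambda_1/2$ in absolute value. We work on this event and on that of Lemma \ref{lem:rot} for $A=Z/\sqrt n$ and $\ell=\log(npq)$. With $\Delta=\what\gamma_j-\gamma_{0j}$, optimality gives
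\[
\tfrac12\|Z^{(1)}\Delta\|^2+\lambda_1\|\what\gamma_j\|_1\le\tfrac12\lambda_1\|\Delta\|_1+\lambda_1\|\gamma_{0j}\|_1.
\]
By the triangle inequality, $\|\Delta\|_1\le4L$, $\Delta\in\cC_r$, and $\|Z^{(1)}\Delta\|^2\le3\lambda_1\|\Delta\|_1$. Condition (C1) gives $\|\Delta\|_1\le4\sqrt r\|A\Delta\|/\kappa_1$. Lemma \ref{lem:rot} and \eqref{eq:n1} then give $\|A\Delta\|\le4\|Z^{(1)}\Delta\|$. Therefore
\[
\frac{\kappa_1^2}{16r}\|\Delta\|_1^2\le\|A\Delta\|^2\le48\lambda_1\|\Delta\|_1,
\]
and both bounds follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sel}}
The residual at $\beta_0+\delta$ contains the noise $\eta^{(2)}-E^{(2)}\delta$, and $\delta$ depends on this noise. A standard uniform bound charges $\lambda\|\delta\|_1$ for the dependence. Even for the oracle estimator this is too large when $s\gg\sqrt n$. Lemma \ref{lem:key} shows that a fixed linear function of the noise may first be subtracted from $\delta$. Its proof uses sequential Gaussian conditioning, as in Bolthausen (2014). Lemma \ref{lem:oracle} then shows that an oracle point is feasible, and Lemma \ref{lem:step} analyzes one iteration. As in Zhang (2013), progress is measured by the number of misclassified indices.

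\begin{lem}\label{lem:key}
Let $\Xi$ be an $m\times d$ matrix with independent $N(0,\Omega/n)$ rows, where $n/3\le m\le n$. Write $\omega_j^2=\Omega_{jj}$ and $|w|_\omega=\sum_j\omega_j|w_j|$. Let $Q$ be a fixed $d\times m$ matrix whose rows outside a set $S$ vanish, and let $U$ be a fixed $m\times d'$ matrix with columns of norm at most one. Let $\ell\ge\log\max(n,d,d')$, and suppose that
\[
\zeta=\sqrt{\ell/n}\quad\text{and}\quad\varrho=\|Q\|\Bigl(\sum_{j\in S}\omega_j^2\Bigr)^{1/2}\quad\text{satisfy}\quad\zeta\max(1,\varrho)\le c
\]
for a sufficiently small $c$. With probability at least $1-e^{-2\ell}$, the matrix $I-Q\Xi$ is invertible and, for all $w\in\mathbb R^d$, $a\in\mathbb R^{d'}$, and integers $k\ge1$,
\begin{align}
\|\Xi w\|&\le5|w-Q\Xi w|_\omega,\label{eq:key1}\\
|\langle Ua,\Xi w\rangle|&\le C\zeta\bigl(\|Ua\|+\|a\|_1/\sqrt k\bigr)\bigl(\sqrt k\|\Xi w\|+|w-Q\Xi w|_\omega\bigr).\label{eq:key2}
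\end{align}
\end{lem}

\begin{proof}
The assumption on $\zeta$ forces $n$ and $\ell$ to be large. Put $t_0=\lceil\log_2n\rceil+2\le C\ell$ and
\[
\psi_{j,t}=(\Xi Q)^t\,\Xi\mathsf e_j,\qquad\mathcal K_J=\mathrm{span}\{\psi_{j,t}:j\in J,\ 0\le t<t_0\}.
\]
Call the columns of $U$ and the rows of $\Omega^{1/2}Q$ the test vectors.

\emph{Step 1: the spaces $\mathcal K_J$ are nearly orthogonal to the test vectors.} Write $\Xi=G\Omega^{1/2}$, where $G$ has independent $N(0,1/n)$ entries. Fix $J$ with $|J|\le k$. The vectors spanning $\mathcal K_J$ are obtained from at most $kt_0$ successive products $Gz$, where $z=\Omega^{1/2}\mathsf e_j$ or $z=\Omega^{1/2}Q\psi_{j,t}$ is determined by the earlier products. Gram--Schmidt orthogonalization gives orthonormal vectors $f_1,\dots,f_{kt_0}$ whose span contains every such $z$, with $f_i$ a measurable function of $Gf_1,\dots,Gf_{i-1}$. Whenever no new direction is supplied, we take a new coordinate direction, having first appended $kt_0$ independent columns to $G$.

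By induction, given $Gf_1,\dots,Gf_{i-1}$, the restriction of $G$ to the orthogonal complement of $f_1,\dots,f_{i-1}$ is still an isotropic normal matrix. Hence $W_J=(Gf_1,\dots,Gf_{kt_0})$ has independent $N(0,1/n)$ entries. Its range contains $\mathcal K_J$.

Let $P$ be the orthogonal projection onto the span of at most $k$ test vectors. Suppose that $k\zeta^2\le c'$, a small absolute constant; this includes $k=1$. By \eqref{eq:gauss} with $x^2=12k\ell$, except with probability $3e^{-6k\ell}$, the singular values of $W_J$ lie in $[1/2,2]$ and $\|PW_J\|\le C\zeta\sqrt k$. There are at most $d^k(d+d')^k\le e^{3k\ell}$ pairs $(J,P)$. Summing over $k$, we find that these bounds hold simultaneously with probability at least $1-e^{-2\ell}$. On this event,
\begin{equation}\label{eq:incoh}
\|P\psi\|\le C\zeta\sqrt k\,\|\psi\|\qquad\text{for all }\psi\in\mathcal K_J,\ |J|\le k,\text{ and all such }P.
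\end{equation}
For $k\zeta^2>c'$, inequality \eqref{eq:incoh} is trivial.

\emph{Step 2: the vectors $\psi_{j,t}$ decay geometrically.} We have $\|\Omega^{1/2}Q\|_F\le\varrho$. The bound $\|W_{\{j\}}\|\le2$ gives $\|\psi_{j,0}\|\le2\omega_j$. For $t+1<t_0$, the same bound and \eqref{eq:incoh} with $k=1$, applied to each row of $\Omega^{1/2}Q$, give
\[
\|\psi_{j,t+1}\|\le2\|\Omega^{1/2}Q\psi_{j,t}\|\le C\zeta\varrho\|\psi_{j,t}\|\le\tfrac12\|\psi_{j,t}\|.
\]
Thus $\|\psi_{j,t}\|\le2^{1-t}\omega_j$. The $j$th column of $\Psi=\sum_{t<t_0}(\Xi Q)^t\Xi$ therefore has norm at most $4\omega_j$, and it lies in $\mathcal K_{\{j\}}$. Also, for every $\eps\in\mathbb R^m$,
\[
\|(\Xi Q)^{t_0}\eps\|=\Bigl\|\sum_j(Q\eps)_j\psi_{j,t_0-1}\Bigr\|\le2^{2-t_0}|Q\eps|_\omega\le\frac{\varrho}{n}\|\eps\|\le\zeta\|\eps\|.
\]

\emph{Step 3: conclusion.} Given $w$, put $\eps=\Xi w$ and $v=w-Q\eps$. Then $\Xi v=(I-\Xi Q)\eps$, so $\Psi v=\eps-(\Xi Q)^{t_0}\eps$ and
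\begin{equation}\label{eq:neumann}
\|\eps-\Psi v\|\le\zeta\|\eps\|.
\end{equation}
Since $\|\Psi v\|\le4|v|_\omega$, this proves \eqref{eq:key1}. If $v=0$, then $\eps=0$ and $w=0$, so $I-Q\Xi$ is invertible.

Take independent $k$-sparse vectors $a'$ and $v'$ from Lemma \ref{lem:maurey}, for $a$ with unit weights and for $v$ with weights $4\omega_j$. With expectations over $a'$ and $v'$ only, \eqref{eq:incoh} yields
\begin{align*}
|\langle Ua,\Psi v\rangle|=|\E\langle Ua',\Psi v'\rangle|&\le C\zeta\sqrt k\ \E\|Ua'\|\ \E\|\Psi v'\|\\
&\le C\zeta\bigl(\|Ua\|+\|a\|_1/\sqrt k\bigr)\bigl(\sqrt k\|\Psi v\|+4|v|_\omega\bigr).
\end{align*}
Together with \eqref{eq:neumann}, this proves \eqref{eq:key2}.
\end{proof}

We now specify the event on which the other two lemmas hold. Let $F=Z^{(2)}\Gamma_0$. Lemma \ref{lem:rot} for $A=Z\Gamma_0/(K\sqrt n)$ and $\ell=\log(np)$, together with (C2) and \eqref{eq:n2}, gives
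\begin{equation}\label{eq:RE}
\|v_J\|\le4\|Fv\|/\kappa_2,\qquad\|v\|_1\le16\sqrt s\|Fv\|/\kappa_2\qquad(v\in\cC_s,\ |J|\le s).
\end{equation}
Condition on $O$ and the first part of the data, and assume \eqref{eq:RE} and the bounds in (C3). This excludes probability at most $\pi_0+(np)^{-2}$.

To treat the two cases together, let $H=\what X$ in case (i) and $H=F$ in case (ii). In both cases $H$ is now fixed, its columns $H_j$ have norm at most $2K$, and
\begin{align}
\|(H-F)v\|&\le\theta\kappa_2\|v\|_1/\sqrt s\qquad\text{for all }v,\label{eq:HF}\\
\|(\what X-H)^TR(\beta)\|_\infty&\le\mu/(2\sqrt s)\qquad\text{if }\|(Z^{(2)})^TR(\beta)\|_\infty\le C_0\sigma\blam.\label{eq:XH}
\end{align}
In case (ii), \eqref{eq:XH} is H\"older's inequality applied to $\what X-F=Z^{(2)}(\what\Gamma-\Gamma_0)$.

For $v$ supported on $S$, \eqref{eq:RE} and \eqref{eq:HF} imply $\|(H-F)v\|\le\|Fv\|/2$. Hence $\langle Hv,Fv\rangle\ge\|Fv\|^2/2$, and $H_S^TF_S$ is invertible. Let $Q$ have rows $(H_S^TF_S)^{-1}H_S^T$ on $S$ and zero rows elsewhere. Let $\Pi=I-FQ$, and let $P_S$ project orthogonally onto the range of $H_S$. For every $\eps$,
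\[
\tfrac12\|FQ\eps\|^2\le\langle HQ\eps,FQ\eps\rangle=\langle HQ\eps,\eps\rangle\le\tfrac32\|FQ\eps\|\,\|P_S\eps\|.
\]
Thus $\|FQ\eps\|\le3\|P_S\eps\|$, $\|Q\|\le12/\kappa_2$, and $\|\Pi\|\le4$. Note also that $H_S^T\Pi=0$.

To any $\beta\in\mathbb R^p$ we attach
\[
\delta=\beta-\beta_0,\quad\eps=\eta^{(2)}-E^{(2)}\delta,\quad v=\delta-Q\eps,\quad N_k=\lambda\bigl(\sqrt k\|\eps\|+\sigma+\sigma_x\|v\|_1\bigr),
\]
so that
\begin{equation}\label{eq:res}
R(\beta)=\eps-F\delta=\Pi\eps-Fv.
\end{equation}
Apply Lemma \ref{lem:key} with $\Xi=(-E^{(2)},\eta^{(2)})$, $w=(\delta^T,1)^T$, $\ell=\log(np)$, and a zero row appended to $Q$. Its hypothesis holds because $\blam\max(1,\varrho)\le12\theta$ by \eqref{eq:n2}. As columns of $U$ take the vectors $\kappa_2Q^T\mathsf e_j/12$ for $j\in S$, an orthonormal basis of the range of $H_S$, and the vectors $\Pi^TH_j/(8K)$ for $j\notin S$. These three groups give, simultaneously for all $\beta$, $a\in\mathbb R^p$, and $k\ge1$,
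\begin{align}
\|Q\eps\|_{(k)}&\le C\sqrt kN_k/\kappa_2,\label{eq:b1}\\
\|FQ\eps\|&\le CN_s,\label{eq:b2}\\
|\langle Ha,\Pi\eps\rangle|&\le C\bigl(\|Ha\|+K\|a_{S^c}\|_1/\sqrt k\bigr)N_k.\label{eq:b3}
\end{align}
For \eqref{eq:b1} we test against sign vectors with at most $k$ nonzero entries, and for \eqref{eq:b2} against unit vectors in the range of $H_S$. For \eqref{eq:b3} we use $\Pi^THa=\sum_{j\notin S}a_j\Pi^TH_j$.

A second application, with $\ell=\log(npq)$, $U=\Pi^TZ^{(2)}/4$, and $k=1$, gives
\begin{equation}\label{eq:b4}
\|(Z^{(2)})^T\Pi\eps\|_\infty\le C\blam\bigl(\|\eps\|+\sigma+\sigma_x\|v\|_1\bigr).
\end{equation}
The total excluded probability is at most $\pi_0+3(np)^{-2}$. The rest of the proof is deterministic.

\begin{lem}\label{lem:oracle}
There is a unique $\beta^o$ supported on $S$ with $H_S^TR(\beta^o)=0$. If $C_0$ and $C_1\ge1$ are large enough, then
\[
\beta^o\in\cB,\qquad\|\what X_S^TR(\beta^o)\|\le\mu/2,\qquad\|\beta^o-\beta_0\|_\infty\le C\sigma\lambda/\kappa_2\le\mu/\kappa_2^2.
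\]
\end{lem}

\begin{proof}
By \eqref{eq:res}, the defining equations are equivalent to $v=0$, that is, to $(I-Q\Xi)w=\mathsf e_{p+1}$. This system has a unique solution, and its last coordinate is one. At this solution \eqref{eq:key1} gives $\|\eps\|\le5\sigma$, so $N_k\le6\sqrt k\sigma\lambda$.

Inequality \eqref{eq:b1} with $k=1$ gives the $L_\infty$ bound. By \eqref{eq:b2}, $\|R(\beta^o)\|\le5\sigma+C\theta\sigma\le6\sigma$. Inequality \eqref{eq:b4} gives the second constraint in $\cB$ and fixes $C_0$. Finally, \eqref{eq:b3} with $a=\mathsf e_j$ and $k=1$ gives $\|H^TR(\beta^o)\|_\infty\le CK\sigma\lambda\le\mu/2$. The remaining assertions follow from \eqref{eq:XH}.
\end{proof}

\begin{lem}\label{lem:step}
If $1\le k\le s$ and $|S\triangle T|\le k$, every solution $\beta$ of \eqref{eq:opt2} satisfies $\|\beta-\beta_0\|_{(k)}\le Ck\mu/\kappa_2^2$.
\end{lem}

\begin{proof}
Put $g=\what X^TR(\beta)$ and
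\[
D=\|Q\eps\|_{(k)}+\frac{3k\mu}{\kappa_2^2},\qquad u=\|Fv\|+\frac{\kappa_2D}{\sqrt k},\qquad u_0=\frac{\sqrt k\mu}{\kappa_2}\le u.
\]
We shall prove that $u\le Cu_0$.

\emph{Step 1: optimality.} Lemma \ref{lem:oracle} gives $\|\what X_T^TR(\beta^o)\|^2\le\mu^2/4+k\mu^2\le2k\mu^2$ and
\[
\|\beta^o_{S\setminus T}\|_1-\|\beta_{S\setminus T}\|_1\le\|v_{S\setminus T}\|_1+\|Q\eps\|_{(k)}+k\mu/\kappa_2^2.
\]
Compare the objective at $\beta$ and at $\beta^o$, use $\beta_{S^c}=v_{S^c}$, and add $\|v_{T\setminus S}\|_1$ to both sides. This yields
\begin{equation}\label{eq:basic}
\|v_{S^c}\|_1+\frac{\|g_T\|^2}{\kappa_2^2\mu}\le\|v\|_{(k)}+D.
\end{equation}
In particular $\|v\|_1\le2\|v\|_{(s)}+D$, so either $v\in\cC_s$ or $\|v\|_1\le2D$. Using \eqref{eq:RE} in the first case, we obtain in both cases
\begin{equation}\label{eq:sizes}
\|v\|_{(k)}+D\le5\sqrt ku/\kappa_2,\qquad\|v\|_1\le16\sqrt su/\kappa_2.
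\end{equation}
It follows from \eqref{eq:basic}, \eqref{eq:HF}, and \eqref{eq:n2} that
\begin{equation}\label{eq:sizes2}
\|v_{S^c}\|_1\le\frac{5\sqrt ku}{\kappa_2},\quad\|g_T\|^2\le5\kappa_2^2u_0u,\quad\|(H-F)v\|\le16\theta u,\quad\lambda\sigma_x\|v\|_1\le16\theta u.
\end{equation}

\emph{Step 2: the noise terms.} By \eqref{eq:res}, \eqref{eq:b2}, the constraint $\|R(\beta)\|\le6\sigma$, and $\lambda\sqrt s\le\theta$,
\[
\|\eps\|\le6\sigma+\|FQ\eps\|+\|Fv\|\le C\theta\|\eps\|+C(\sigma+u).
\]
Hence $\|\eps\|\le C(\sigma+u)$. Let $k'=\lceil kK^2/\kappa_2^2\rceil\ge k$. Then $\lambda\sqrt{k'}\le2\theta$ and $\sigma\lambda\sqrt{k'}\le2u_0$, so $N_k\le N_{k'}\le C(u_0+\theta u)$. Apply \eqref{eq:b1} with $k$, and \eqref{eq:b3} with $k'$ and $a=v$. In view of \eqref{eq:sizes2},
\begin{equation}\label{eq:noise}
\kappa_2D/\sqrt k\le C(u_0+\theta u),\qquad|\langle Hv,\Pi\eps\rangle|\le Cu(u_0+\theta u).
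\end{equation}

\emph{Step 3: the moment term.} By \eqref{eq:XH} and \eqref{eq:sizes}, $|\langle Hv,R(\beta)\rangle|\le|v^Tg|+8u_0u$. Recall that $\|g\|_\infty\le\mu$. If $\|v\|_1\le2D$, then $|v^Tg|\le2\mu D\le2u_0u$. If $v\in\cC_s$, then $\|v_S\|\le4u/\kappa_2$ and
\[
|v^Tg|\le\|v_S\|\,\|g_T\|+\mu\bigl(\|v\|_{(k)}+\|v_{S^c}\|_1\bigr)\le9u\sqrt{u_0u}+10u_0u.
\]
In both cases $|\langle Hv,R(\beta)\rangle|\le Cu\sqrt{u_0u}$.

\emph{Step 4: conclusion.} By \eqref{eq:res} and the preceding bounds,
\[
\|Fv\|^2=\langle(F-H)v,Fv\rangle+\langle Hv,\Pi\eps\rangle-\langle Hv,R(\beta)\rangle\le C\theta u^2+Cu\sqrt{u_0u}.
\]
By \eqref{eq:noise}, $(\kappa_2D/\sqrt k)^2$ obeys the same bound, and hence so does $u^2$. For small $\theta$ this forces $u\le Cu_0$. Finally, $\|\delta\|_{(k)}\le\|v\|_{(k)}+D\le5\sqrt ku/\kappa_2\le Ck\mu/\kappa_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sel}]
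Choose $C_2\ge2$ so that the bound in Lemma \ref{lem:step} is at most $k\tau/2$. Consider an iteration with $k=\max(1,|S\triangle T|)\le s$, and let $T'$ be the updated set. Since $b_0\ge2\tau$, every $j\in S\triangle T'$ has $|\beta_j-\beta_{0j}|\ge\tau$. Thus $\tau\min(k,|S\triangle T'|)\le k\tau/2$, which gives $|S\triangle T'|\le k/2$.

Starting from $T=\emptyset$, we therefore have $T=S$ after $\lfloor\log_2s\rfloor+1$ iterations and at all later ones. Because $s\le n$, the last program is solved with $T=S$. Lemma \ref{lem:step} with $k=1$ proves (b), and (a) follows.

In case (i), the objective with $T=S$ vanishes at $\beta^o$ and nowhere else, so Lemma \ref{lem:oracle} proves (c). This last argument and Lemma \ref{lem:oracle} use \eqref{eq:RE} only for vectors supported on $S$, and they give $\|\beta^o-\beta_0\|_\infty\le\tau/2$. This proves the fixed point assertion made after the theorem.
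\end{proof}

\subsection{Proof of Proposition \ref{prop:naive}}
Except with probability $e^{-n/2}\le(np)^{-2}$, we have $\|\eta\|\le2\sigma\sqrt n$. Then $\beta_0$ is feasible, and $\delta=\what\beta^*-\beta_0$ satisfies $\|\delta_{S^c}\|_1\le\|\delta_S\|_1$. Put $f=Z\Gamma_0\delta/\sqrt n$ and $\eps=E\delta/\sqrt n$. We have $\|f+\eps\|\le4\sigma$ and, by (C2), $\|\delta\|_1\le2\sqrt s\|f\|/\kappa_2$.

Apply Lemma \ref{lem:key} with $\Xi=E/\sqrt n$, $Q=0$, $U=Z\Gamma_0/(K\sqrt n)$, $\ell=\log(np)$, and $k=\lceil s(K+\sigma_x)^2/\kappa_2^2\rceil$. It gives $|\langle f,\eps\rangle|\le C\theta\|f\|(\|\eps\|+\|f\|)$. For small $\theta$, therefore, $\|f+\eps\|^2\ge\|f\|^2/2$. Hence $\kappa_2\|\delta\|_\infty\le\|f\|\le6\sigma$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
In this subsection $\ell=\log q$, and constants may depend on $\sigma_x,\kappa_1,\kappa_2,K$. We take $c_*\le1$ small and $C_*\ge1$ large. In particular, $n$ is large. In the second case of the theorem,
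\begin{equation}\label{eq:large}
\bar r\ge C_*,\qquad\bar s\ge C_*,\qquad\frac{n}{\ell\sqrt{\bar s}}\ge\sqrt{C_*},\qquad\rho\sqrt{\bar s}\ge\sqrt{C_*},\qquad\rho\ge\sqrt{\ell/n}.
\end{equation}
These follow from $\bar r\bar s\ell\ge C_*n$ and $(\bar r+\bar s)\ell\le n$.

\begin{proof}[Proof of part (a)]
Every $\beta_0$ in the class has at most $\lfloor\bar s\rfloor$ nonzero entries, and (C2) persists when $s$ is decreased. We may thus replace $s$ by $\lfloor\bar s\rfloor\ge1$. We have $\lambda^2\le2(\log p)/n$ and $\blam^2\le3\ell/n$, so \eqref{eq:n1} and \eqref{eq:n2} hold. Theorem \ref{thm:first} gives $e_1\le C\bar r\sqrt{\ell/n}$ and $e_2\le C\bar r\ell/n$.

In the first case, use Theorem \ref{thm:sel}(i) with $\mu=C_1K\sigma\lambda$. In the second case with $\rho<1$, use Theorem \ref{thm:sel}(ii) with $\mu=C\sigma\rho$, which is admissible by \eqref{eq:large}. If $\rho=1$, use Proposition \ref{prop:naive}.
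\end{proof}

For part (b) we draw the design at random and then fix a realization. Let $G$ be an $n\times q$ standard normal matrix, and let $Z=G\Lambda$, where the positive diagonal matrix $\Lambda$ standardizes the columns. Put $\kappa_0=8\kappa_2$.

\begin{lem}\label{lem:design}
Let $\Gamma$ be a fixed $q\times p$ matrix with $\Gamma^T\Gamma\succeq\kappa_0^2I/3$. Suppose that each column has at most $r$ nonzero entries, $L_2$ norm at most $\sqrt{10}\kappa_0$, and $L_1$ norm at most $L/2$. With probability at least $1-Ce^{-cn}$, the matrices $Z$ and $\Gamma_0=\Lambda^{-1}\Gamma$ satisfy (C1), (C2), and $\max_j\|\gamma_{0j}\|_1\le L$.
\end{lem}

\begin{proof}
By \eqref{eq:gauss}, with the stated probability the diagonal entries of $\Lambda$ lie in $[1/2,2]$, and the columns of $Z\Gamma_0=G\Gamma$ have norm at most $2\sqrt{10n}\,\kappa_0\le K\sqrt n$. Raskutti, Wainwright, and Yu (2010, Theorem 1) show that an $n\times d$ matrix $A$ with independent $N(0,\Omega)$ rows satisfies, with probability at least $1-Ce^{-cn}$,
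\[
\frac{\|Aw\|}{\sqrt n}\ge\frac14\|\Omega^{1/2}w\|-9\max_j\Omega_{jj}^{1/2}\sqrt{\frac{\log d}{n}}\,\|w\|_1\qquad\text{for all }w.
\]
Applying this to $G$ and to $G\Gamma$ gives $\kappa(Z,r)\ge1/8-C\sqrt{c_*}\ge1/10$ and $\kappa(G\Gamma,s)\ge\kappa_0/(4\sqrt3)-C\sqrt{c_*}\ge\kappa_2$.
\end{proof}

\begin{proof}[Proof of part (b), first case]
Take $\Gamma=\kappa_0(I_p,0)^T$ and a design given by Lemma \ref{lem:design}. Let $\Sigma=\mathrm{diag}(\sigma_x^2I_p,\sigma^2)$ and $\beta_0=b\,\mathsf e_j$ for $j=1,\dots,p$. The pairwise Kullback--Leibler divergences are at most $nb^2(2K^2+\sigma_x^2)/\sigma^2\le(\log p)/4$. By Fano's inequality, the maximal error probability is at least $3/4-\log2/\log p\ge1/4$.
\end{proof}

\begin{proof}[Proof of part (b), second case]
We construct two mixtures with different supports that are both close to one reference law. The second moment calculation, in which a cross-covariance is perturbed while the marginal laws are held fixed, is a multivariate form of an argument used for sparse regression with unknown variance; see Verzelen (2012).

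\emph{Step 1: parameters.} For a small constant $c_0$, chosen before $C_*$ and $c_*$, put
\[
\alpha=\frac{\sigma_x}{6}\sqrt{\frac\ell n},\qquad r'=\Bigl\lfloor c_0\min\Bigl(\bar r,\frac{n}{\ell\sqrt{\bar s}}\Bigr)\Bigr\rfloor=\Bigl\lfloor\frac{c_0\rho n}{\ell\sqrt{\bar s}}\Bigr\rfloor.
\]
Let $k$ be the largest power of 4 not exceeding $\bar s/3$. By \eqref{eq:large}, the floor loses at most a factor of two, and $r'\alpha^2k/\kappa_0^2\ge c\rho\sqrt{\bar s}\ge1$. Let $g$ be the largest power of 2 not exceeding $r'\alpha^2k/\kappa_0^2$, and put $t=b\sqrt k/g$. Then
\begin{equation}\label{eq:par}
r'+9\le r,\qquad r'\alpha\le\frac L4,\qquad r'\alpha^2\le\kappa_0^2,\qquad r'g\alpha^2\le\frac{\sigma_x^2}6,\qquad t\sigma_x\le\frac\sigma2.
\end{equation}
The first three inequalities hold for small $c_0$ and large $C_*$. The fourth follows from $r'g\alpha^2\le(r'\alpha^2)^2k/\kappa_0^2\le c_0^2\sigma_x^4/\kappa_0^2$. The fifth follows from $g\ge c\rho\sqrt k$ and $b\le c_*\sigma\rho$. The third implies $g\le k$, so $g$ divides $k$. The fourth implies $r'g\le6n/\ell\le n$.

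\emph{Step 2: the two coefficient vectors.} Define
\[
\beta^{(0)}=b\sum_{j\le k}\mathsf e_j,\qquad\delta=\frac b{\sqrt k}\sum_{j\le k}\mathsf e_j+b\,\mathsf e_{k+1},\qquad\beta^{(1)}=\beta^{(0)}+\delta.
\]
The two vectors $\beta^{(i)}$ have different supports. Each has at most $k+1\le s$ nonzero entries, minimum signal at least $b$, and $L_1$ norm at most $3kb\le M$.

\emph{Step 3: the first stage.} As $k$ is a square, there is an 8-regular multigraph on $\{1,\dots,k\}$ whose second largest adjacency eigenvalue is at most $5\sqrt2$ (the Margulis--Gabber--Galil graph; see Hoory, Linial, and Wigderson 2006, Theorem 8.2). For $w\in\mathbb R^p$, write $\bar w=k^{-1/2}\sum_{j\le k}w_j$. Define a matrix $V$ by letting $Vw/\kappa_0$ list the differences $w_i-w_j$ over the edges, the number $w_{k+1}-\bar w$, and the entries $w_j$ for $j>k+1$. Then $V$ has at most $p+3k\le2p$ rows, and $V\delta=0$.

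Partition $\{1,\dots,k\}$ into $g$ equal blocks. Let $B$ be the $g\times p$ matrix of block indicators, so that $B\delta=t\one$. Write an instrument vector as $z=(z_1,z_2)$, where $z_1$ has one coordinate for each row of $V$. The part $z_2$ has at least $q/2$ coordinates. Among them fix $r'g$ disjoint groups of size $q'=\lfloor q/(2n)\rfloor$, and assign $r'$ groups to each block.

Choose one coordinate uniformly from each group, independently. Let $U$ be the matrix, with rows indexed by the coordinates of $z_2$, whose $l$th column equals $\alpha$ at the coordinates chosen for block $l$ and zero elsewhere. Then $U^TU=r'\alpha^2I_g$. Set
\[
\Gamma_U=\begin{pmatrix}V\\UB\end{pmatrix}.
\]
By the Cauchy--Schwarz inequality, $\|UBw\|^2\ge r'\alpha^2k\bar w^2/g\ge\kappa_0^2\bar w^2$. Since $8-5\sqrt2>0.9$,
\[
\frac{\|\Gamma_Uw\|^2}{\kappa_0^2}\ge0.9\Bigl(\sum_{j\le k}w_j^2-\bar w^2\Bigr)+\bar w^2+(w_{k+1}-\bar w)^2+\sum_{j>k+1}w_j^2\ge\frac{\|w\|^2}3.
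\]
By \eqref{eq:par}, each column of $\Gamma_U$ has at most $9+r'\le r$ nonzero entries, squared $L_2$ norm at most $10\kappa_0^2$, and $L_1$ norm at most $9\kappa_0+L/4\le L/2$. Thus Lemma \ref{lem:design} applies to every $\Gamma_U$.

\emph{Step 4: the laws.} Under the reference law $P_*$, let
\[
z\sim N(0,I_q),\qquad f\sim N\bigl(0,\sigma_x^2(I_g+\one\one^T)^{-1}\bigr),\qquad\xi\sim N(0,\sigma^2/4)
\]
be independent. For $i\in\{0,1\}$, let $P_{i,U}$ be the centered normal law with the same marginals for $z$ and for $(f,\xi)$, with $z_1$ independent of $(z_2,f,\xi)$, and with
\[
\Cov(z_2,f)=U,\qquad\Cov(z_2,\xi)=i\,t\,U\one.
\]
Let $A_U$ be the cross-covariance of $z_2$ and the whitened version of $(f,\xi)$. Then $A_UA_{U'}^T=UWU'^T$, where by \eqref{eq:par}
\[
W=\frac{I_g+\one\one^T}{\sigma_x^2}+\frac{4it^2}{\sigma^2}\one\one^T\preceq\frac{I_g+2\,\one\one^T}{\sigma_x^2},\qquad\|A_U\|^2=r'\alpha^2\|W\|\le\frac{3r'g\alpha^2}{\sigma_x^2}\le\frac12.
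\]
In particular, $P_{i,U}$ exists. Under every one of these laws, define an observation $(z,x,y)$ by the same formulas
\[
x=V^Tz_1+B^Tf,\qquad y=x^T\beta^{(0)}+\xi.
\]
Because $V\delta=0$ and $B\delta=t\one$,
\[
x-\Gamma_U^Tz=B^T(f-U^Tz_2),\qquad y-x^T\beta^{(i)}=\xi-i\,t\,\one^Tf.
\]
Under $P_{i,U}$, both errors are uncorrelated with $z$, and hence jointly independent of it. The coordinates of the first have variance at most $\sigma_x^2$. The second has variance at most $\sigma^2/4+t^2\sigma_x^2g/(g+1)\le\sigma^2/2$. Consequently, given their instrument matrix $G$, $n$ independent observations from $P_{i,U}$ follow \eqref{eq:model} and \eqref{eq:var} with $\beta_0=\beta^{(i)}$ and $\Gamma_0=\Lambda^{-1}\Gamma_U$.

\emph{Step 5: the mixtures are close.} Let $\bar P_i=\E_UP_{i,U}^{\otimes n}$. For symmetric matrices $\Delta,\Delta'$ of norm less than one, Gaussian integration shows that the likelihood ratios of $N(0,I+\Delta)$ and $N(0,I+\Delta')$ with respect to $N(0,I)$ have inner product $\det(I-\Delta\Delta')^{-1/2}$. After whitening, our perturbations have off-diagonal blocks $A_U$ and $A_U^T$ and are otherwise zero. Hence, with $U'$ an independent copy of $U$,
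\[
1+\chi^2(\bar P_i,P_*^{\otimes n})=\E\det(I-A_UA_{U'}^T)^{-n}=\E\det(I_g-WU'^TU)^{-n}.
\]
Here $U'^TU=\alpha^2\mathrm{diag}(h_1,\dots,h_g)$, where $h_l\le r'$ counts the groups of block $l$ in which the two choices agree. The total $h=\sum_lh_l$ is binomial with parameters $r'g\le n$ and $1/q'\le4n/q$. The eigenvalues of $WU'^TU$ lie in $[0,1/2]$, and $W_{ll}\le3/\sigma_x^2$. Therefore
\[
\det(I_g-WU'^TU)^{-n}\le\exp\{2n\tr(WU'^TU)\}\le\exp(6n\alpha^2h/\sigma_x^2)=q^{h/6}.
\]
Using $q\ge n^3$, we obtain
\[
1+\chi^2(\bar P_i,P_*^{\otimes n})\le(1+4nq^{-5/6})^n\le\exp(4n^{-1/2}).
\]
The total variation distance between the laws of the observations under $\bar P_0$ and $\bar P_1$ is thus at most $Cn^{-1/4}$.

\emph{Step 6: fixing the design.} Under both mixtures, $G$ is standard normal and independent of $U$. The distance just bounded is therefore the mean over $G$ of the total variation distance between the conditional laws given $G$. By Lemma \ref{lem:design}, the pair $(G,U)$ violates the conclusion of that lemma with probability at most $Ce^{-cn}$. Since $n$ is large, there is a value of $G$ for which the conditional distance and the conditional probability of a violation are both at most $1/10$. Its standardized version $Z$ satisfies (C1).

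For this $Z$ and any estimator, the two probabilities of a sign error, averaged over $U$, sum to at least $9/10$. Values of $U$ with a violation contribute at most $2/10$ to the sum. Some parameter in $\Theta(Z,b)$ therefore has error probability at least $7/20>1/4$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Angrist, J. D., and Krueger, A. B. (1995), ``Split-Sample Instrumental Variables Estimates of the Return to Schooling,'' \emph{Journal of Business and Economic Statistics}, 13, 225--235.
\item Belloni, A., Hansen, C., and Newey, W. (2022), ``High-Dimensional Linear Models With Many Endogenous Variables,'' \emph{Journal of Econometrics}, 228, 4--26.
\item Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009), ``Simultaneous Analysis of Lasso and Dantzig Selector,'' \emph{The Annals of Statistics}, 37, 1705--1732.
\item Bolthausen, E. (2014), ``An Iterative Construction of Solutions of the TAP Equations for the Sherrington--Kirkpatrick Model,'' \emph{Communications in Mathematical Physics}, 325, 333--366.
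\item Cand\`es, E. J., Romberg, J. K., and Tao, T. (2006), ``Stable Signal Recovery From Incomplete and Inaccurate Measurements,'' \emph{Communications on Pure and Applied Mathematics}, 59, 1207--1223.
\item Davidson, K. R., and Szarek, S. J. (2001), ``Local Operator Theory, Random Matrices and Banach Spaces,'' in \emph{Handbook of the Geometry of Banach Spaces} (Vol.\ 1), Amsterdam: North-Holland, pp.\ 317--366.
\item Dharamshi, A., Neufeld, A., Gao, L. L., Bien, J., and Witten, D. (2024), ``Decomposing Gaussians With Unknown Covariance,'' arXiv:2409.11497.
\item Fan, J., and Liao, Y. (2014), ``Endogeneity in High Dimensions,'' \emph{The Annals of Statistics}, 42, 872--917.
\item Gautier, E., and Tsybakov, A. B. (2011), ``High-Dimensional Instrumental Variables Regression and Confidence Sets,'' arXiv:1105.2454; later versions with C. Rose.
\item Gold, D., Lederer, J., and Tao, J. (2020), ``Inference for High-Dimensional Instrumental Variables Regression,'' \emph{Journal of Econometrics}, 217, 79--111.
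\item Hoory, S., Linial, N., and Wigderson, A. (2006), ``Expander Graphs and Their Applications,'' \emph{Bulletin of the American Mathematical Society}, 43, 439--561.
\item Lin, W., Feng, R., and Li, H. (2015), ``Regularization Methods for High-Dimensional Instrumental Variables Regression With an Application to Genetical Genomics,'' \emph{Journal of the American Statistical Association}, 110, 270--288; arXiv:1304.7829.
\item Oliveira, R. I. (2016), ``The Lower Tail of Random Quadratic Forms With Applications to Ordinary Least Squares,'' \emph{Probability Theory and Related Fields}, 166, 1175--1194.
\item Raskutti, G., Wainwright, M. J., and Yu, B. (2010), ``Restricted Eigenvalue Properties for Correlated Gaussian Designs,'' \emph{Journal of Machine Learning Research}, 11, 2241--2259.
\item Verzelen, N. (2012), ``Minimax Risks for Sparse Regressions: Ultra-High Dimensional Phenomenons,'' \emph{Electronic Journal of Statistics}, 6, 38--90.
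\item Zhang, T. (2013), ``Multi-Stage Convex Relaxation for Feature Selection,'' \emph{Bernoulli}, 19, 2277--2293.
\item Zhu, Y. (2018), ``Sparse Linear Models and $l_1$-Regularized 2SLS With High-Dimensional Endogenous Regressors and Instruments,'' \emph{Journal of Econometrics}, 202, 196--213; preprint version, arXiv:1309.4193.
\end{list}

\end{document}
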